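# Necessary and sufficient penalties for selecting the number of jumps under adaptive Gaussian process smoothing

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The number of jumps in a regression curve is often chosen by an information criterion or by posterior probabilities, while the amount of smoothing is learned from the same data. We determine how much such a rule must charge for a jump. The design is equally spaced, the errors are Gaussian, and the continuous part of the curve has Sobolev smoothness $\beta>1/2$. That part is integrated out under any mixture of Gaussian processes with stationary increments that satisfies a prior mass condition expressing adaptivity. Suppose that the prior keeps jump positions apart and, when $\beta<1$, bounds their number. Then the posterior number of jumps is consistent for all such curves if and only if a jump smaller than $t$ has prior probability at most $\exp\{-ct^{-2/(2\beta-1)}\}$, for some $c>0$ and all small $t$. We also obtain the exact condition for criteria with separated candidate jumps of sizes $d_j$ and penalty $P_n\sum_j|d_j|^{-\gamma}$, where $0\le\gamma\le2$ and $P_n=o(n^{1/2})$. If the smoothing adapts to every degree of smoothness, the Bayesian information criterion and Bayes factors with ordinary size priors report false jumps, along a subsequence of sample sizes, for a topologically generic infinitely differentiable curve.

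*Some key words*: Bayes factor; BIC; Gaussian process; Jump information criterion; Jump regression analysis; Non-local prior.

## 1. INTRODUCTION

Many regression curves consist of a continuous trend and a few abrupt shifts. Examples arise in climate records and in genome sequencing (Qiu, 2005; Pein, 2021). Usually neither the number of shifts nor the smoothness of the trend is known. The two unknowns interact, because a steep stretch of data can be fitted either by adding a jump or by smoothing less. This paper studies the effect of that interaction on the selected number of jumps.

Kernel methods for jump detection were developed with the number of jumps given (Müller, 1992) or with a lower bound on their sizes (Qiu, 1994). Xia & Qiu (2015) avoided both requirements with a jump information criterion. Its penalty has an unusual form, $P_n\sum_j|d_j|^{-\gamma}$, so that small jumps cost more than large ones. They gave sufficient conditions for consistency with a deterministic bandwidth. They also derived a Bayesian information criterion, treating the continuous part as known, and found it less reliable in simulations. Wu & Zhou (2019) allowed many jumps and complex errors, using a prescribed range of scales. Criteria for piecewise constant means were studied by Yao (1988), Zhang & Siegmund (2007) and Grønneberg et al. (2026). These results do not say which penalties work when the smoothing is chosen from the data, or whether the dependence on jump sizes is needed. The question matters because a default bandwidth can perform poorly (Pein, 2021).

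A standard way to let the data choose the smoothing is to use a Gaussian process prior with unknown hyperparameters (Wahba, 1978; van der Vaart & van Zanten, 2009). Marginal likelihoods of this kind are used to decide whether a discontinuity is present (Hinne et al., 2022). In Bayesian terms, the reciprocal penalty corresponds to the non-local priors of Johnson & Rossell (2010); see also Song & Liang (2015). In regular parametric problems such priors accelerate Bayes factors that are already consistent. With many covariates they can be needed to offset multiplicity (Johnson & Rossell, 2012). Sufficient conditions for consistency of nonparametric Bayes factors were given by Dass & Lee (2004) and Ghosal et al. (2008), and inconsistency for the number of mixture components was proved by Miller & Harrison (2014).

In this paper, we give necessary and sufficient conditions for consistent selection of the number of jumps. We assume Gaussian errors, and we require candidate jumps to be kept apart. For continuous parts of Sobolev smoothness $\beta$, the conditions are the same for every adaptive mixture of Gaussian processes with stationary increments. A penalty that ignores jump sizes must be at least of order $n^{1/(2\beta+1)}$ per jump, which is the effective dimension of the whole continuous part. A reciprocal penalty that does not grow with $n$ must have $\gamma\ge2/(2\beta-1)$. Thus, for a fixed prior, the device of Xia & Qiu (2015) is unavoidable, even in deciding between no jump and one jump. To our knowledge these are the first necessary conditions of this kind.

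The main tool is a bound, uniform over all covariance functions, on the probability that a stationary Gaussian sequence stays quiet and then takes a large value. It is related in spirit to the known difficulty of Gaussian priors with spatially inhomogeneous curves (Agapiou & Wang, 2024).

## 2. STATISTICAL METHODS

### 2·1. *Statistical model*

We observe

$$Y_i=f(i/n)+\varepsilon_i\quad(i=1,\ldots,n),\tag{1}$$

where the errors are independent $N(0,\sigma^2)$ and $\sigma>0$ is unknown. The regression function is

$$f(x)=f_C(x)+f_J(x),\qquad f_J(x)=\sum_{j=1}^{m_0}d_j^0I(x>s_j^0).\tag{2}$$

The number $m_0\ge0$, the distinct positions $s_j^0\in(0,1)$ and the non-zero sizes $d_j^0$ are fixed and unknown.

The continuous part belongs to the Sobolev space $H^\beta$, $\beta>1/2$. This consists of the restrictions to $[0,1]$ of functions $F$ with $\int(1+\xi^2)^\beta|\widehat F(\xi)|^2d\xi<\infty$. The squared norm $\|f_C\|_\beta^2$ is the smallest value of this integral over all extensions. The condition $\beta>1/2$ is the one under which all members of $H^\beta$ are continuous. Put

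$$K_n=n^{1/(2\beta+1)},\qquad \delta_n=K_nn^{-1/2}=n^{-(2\beta-1)/(4\beta+2)},\qquad\gamma_\beta=\frac{2}{2\beta-1},$$

so that $\delta_n^{-\gamma_\beta}=K_n$.

We identify a function with its vector of values at the design points, and write $|\cdot|$ for the Euclidean norm. A candidate jump part is denoted by $u(x)=\sum_{j=1}^md_jI(x>s_j)$. Its number of jumps is $m(u)$, and $\Delta(u)$ is the smallest distance between two of the points $0,s_1,\ldots,s_m,1$.

### 2·2. *Adaptive smoothing of the continuous part*

The continuous part is modelled by a random function $g$ with law $\Pi$, and the error standard deviation by an independent variable $\varsigma$. Both laws may depend on $n$. Let $p_n$ be the marginal density of $g+\varsigma N$, where $N$ is standard normal in $\mathbb R^n$. Then $p_n(Y-u)$ is the marginal likelihood of $u$.

*Assumption* 1. The law $\Pi$ is a mixture of centred Gaussian laws. There is a fixed integer $q$ such that, under each of these laws, the $q$th differences of $g(1/n),\ldots,g(1)$ are stationary. For each $\sigma>0$ there is a $C$ such that $\mathrm{pr}\{\sigma\le\varsigma\le\sigma(1+1/n)\}\ge n^{-C}$ for large $n$.

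The mixing distribution is arbitrary. It may involve the scale, the correlation length, the regularity or the entire spectral measure. The last requirement holds if $\varsigma$ has a fixed positive continuous density.

The cost of fitting a curve $f$ by $g$ alone is measured by

$$R_n(f)=\min\left\{D\ge\log n:\ \Pi(|g-f|^2\le D)\ge e^{-D}\right\}.$$

This is the quantity in the usual prior mass condition (Ghosal et al., 2000). The order $K_n$ corresponds to the minimax estimation rate over balls of $H^\beta$.

*Assumption* 2. For every $f\in H^\beta$, $R_n(f)=o(K_n)$.

Assumption 2 asks that each fixed curve be fitted a little more cheaply than the worst case. Data-driven smoothing achieves this. Let $W$ be either of two processes:

- the smoothing spline process of integer order $r\ge1$, which is an $(r-1)$-fold integrated Brownian motion plus an independent polynomial of degree $r-1$ with independent standard normal coefficients;
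- the Matérn process with spectral density proportional to $(1+\xi^2)^{-r}$, $r>1/2$.

PROPOSITION 1. *Let $g=\tau W$, with $\tau$ independent of $W$. Suppose that for each $A$ there is a $C$ such that $\mathrm{pr}(t\le\tau\le2t)\ge n^{-C}$ for $n^{-A}\le t\le n^A$ and large $n$. Then $\Pi$ has the form required in Assumption* 1*, Assumption* 2 *holds for $1/2<\beta<r$, and, for large $n$,*

$$R_n\{dI(x>1/2)\}\le C(|d|n^{1/2}+\log n)\quad(|d|\le1).\tag{3}$$

*A fixed countable mixture of such Matérn priors that gives positive weight to arbitrarily large $r$ has these properties for every $\beta>1/2$.*

A half-Cauchy law for $\tau$ satisfies the condition in Proposition 1.

### 2·3. *Jump information criterion and posterior distribution*

Let $M\in\{1,2,\ldots,\infty\}$ be the largest number of jumps allowed. Let $U_n$ be the set of candidates with at most $M$ jumps, positions at design points and $\Delta(u)\ge h_n$, whose sizes are non-zero multiples of $1/n$ in $[-n,n]$. For $P_n>0$ and $\gamma\ge0$, define

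$$\mathrm{JIC}(u)=-\log p_n(Y-u)+P_n\sum_{j=1}^{m(u)}|d_j|^{-\gamma},\tag{4}$$

and let $\widehat m$ be the number of jumps of a minimizer over $U_n$.

The penalty is that of Xia & Qiu (2015). Their fidelity term, based on a kernel fit with a deterministic bandwidth, is replaced here by the marginal likelihood. The Bayesian information criterion corresponds to $\gamma=0$ with $P_n$ of order $\log n$.

*Assumption* 3. The separation satisfies $h_n\to0$ and $K_nh_n/\log n\to\infty$.

The choice $h_n=1/\log n$ works for every $\beta$.

The fully Bayesian rule gives $u$ a prior $\mu$, independently of $(g,\varsigma)$, where $\mu$ does not depend on $n$. It reports

$$\mathrm{pr}(m=k\mid Y)=\frac{\int_{m(u)=k}p_n(Y-u)\,\mu(du)}{\int p_n(Y-u)\,\mu(du)}.\tag{5}$$

*Assumption* 4. The values of $m$ with positive prior probability are the integers $0\le m\le M$. Given $m$, the positions have a positive continuous density on $\{0<s_1<\cdots<s_m<1\}$. The sizes are independent of the positions and of each other. Their common law $\pi$ has a density that is positive and continuous away from zero.

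*Assumption* 5. There are $c,C>0$ such that $\mu\{\Delta(u)\le t\}\le C\exp(-c/t)$ for all $t>0$.

Assumption 5 holds, for example, for a Poisson process of positions reweighted by $\exp\{-1/\Delta(u)\}$. It restricts the prior only. No lower bound on the true spacings or sizes is assumed.

We call $\widehat m$ *consistent on* $H^\beta$ if $\mathrm{pr}(\widehat m=m_0)\to1$ for every $\sigma>0$ and every curve (2) with $f_C\in H^\beta$ and $m_0\le M$. We call the posterior consistent on $H^\beta$ if $\mathrm{pr}(m=m_0\mid Y)\to1$ in probability in all these cases.

## 3. STATISTICAL PROPERTIES

In this section, we characterize the penalties and priors for which (4) and (5) are consistent.

THEOREM 1. *Let Assumptions* 1–3 *hold, and let $P_n=o(n^{1/2})$. Suppose that $\gamma\le2$ or $M<\infty$. Then $\widehat m$ is consistent on $H^\beta$ if and only if*

$$\liminf_{n\to\infty}P_n\,n^{-a}>0,\qquad a=\frac{1-\gamma(\beta-1/2)}{2\beta+1}.\tag{6}$$

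THEOREM 2. *Let Assumptions* 1, 2, 4 *and* 5 *hold. Suppose that $\beta\ge1$ or $M<\infty$. Then the posterior is consistent on $H^\beta$ if and only if*

$$\liminf_{t\downarrow0}\ t^{\gamma_\beta}\log\frac1{\pi([-t,t])}>0.\tag{7}$$

*In that case $\mathrm{pr}(m\ne m_0\mid Y)\le\exp(-cK_n)$ with probability tending to one, for some $c>0$ that may depend on $f$ and $\sigma$.*

Both conditions say that a jump of size about $\delta_n$ must cost at least a multiple of $K_n$. The reason is as follows. A process with stationary increments can follow a sharp rise of height $d$ only by being rough everywhere, which costs at least a multiple of $|d|n^{1/2}$ in log likelihood. A curve of bounded Sobolev norm can contain a rise that is sharp in this sense when $|d|$ is at most of order $\delta_n$. Replacing that rise by a jump then saves a multiple of $\delta_nn^{1/2}=K_n$.

The next theorem describes what happens when the conditions fail. A dense $G_\delta$ set is a countable intersection of dense open sets, so its members are generic in the sense of Baire category.

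THEOREM 3. *Fix $\sigma>0$. Let Assumption* 1 *hold, with $h_n\to0$ for the criterion and Assumption* 4 *for the posterior.*

(a) *Suppose that $R_n(f_0)=o(K_n)$ for every polynomial $f_0$. If* (6) *fails, there is a dense $G_\delta$ set of curves $f\in H^\beta$, all without jumps, for which*

$$\limsup_{n\to\infty}\mathrm{pr}(\widehat m\ge k)=1\quad\text{for every integer }k\le M.\tag{8}$$

*If* (7) *fails, the same holds with $E\{\mathrm{pr}(m\ge k\mid Y)\}$ in place of $\mathrm{pr}(\widehat m\ge k)$.*

(b) *Suppose that $R_n(f_0)=n^{o(1)}$ for every polynomial $f_0$. If $\gamma=0$ and $P_n\le n^{o(1)}$, then* (8) *holds on a dense $G_\delta$ subset of $C^\infty[0,1]$. Its posterior version holds on such a subset if $\pi([-t,t])\ge t^C$ for some $C$ and all small $t$.*

Part (b) covers the Bayesian information criterion, and normal, Laplace and Cauchy size priors. When $M=\infty$, the number of false jumps is not even bounded in probability.

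Consistency also has a price in sensitivity.

THEOREM 4. *Suppose that* (3) *holds.*

(a) *Under Assumptions* 1 *and* 3*, if $\limsup P_nn^{-1/2}>0$, then $\widehat m$ is not consistent on $H^\beta$.*

(b) *Let $f=d_nI(x>1/2)$ with $d_n=o(\delta_n)$. Under the hypotheses of Theorem* 1*, a consistent criterion has $\mathrm{pr}(\widehat m=0)\to1$. Under those of Theorem* 2*, a consistent posterior has $\mathrm{pr}(m=0\mid Y)\to1$ in probability.*

(c) *In contrast, there is a test, depending on $\beta$, whose rejection probability tends to zero at every $f\in H^\beta$ and tends to one at $d_nI(x>1/2)$ whenever $|d_n|\ge2n^{-(2\beta-1)/(4\beta)}\log n$.*

For the priors in Proposition 1, part (a) shows that the upper restriction on $P_n$ in Theorem 1 is itself necessary. Parts (b) and (c) show that the consistent rules miss jumps that exceed a detectable size by a power of $n$.

Finally, Assumption 2 cannot be dropped. A fixed prior that undersmooths needs only a nearly logarithmic penalty.

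PROPOSITION 2. *Let $\varsigma=\sigma$ be known, and let $g=W$ be the smoothing spline process of order $r\le\beta$. If $h_n\to0$, $\gamma=0$, $P_n/\log n\to\infty$ and $P_n=o(n^{1/2})$, then $\widehat m$ is consistent on $H^\beta$.*

## 4. EXAMPLES

Table 1 evaluates the thresholds. For the Matérn mixture in Proposition 1, every column applies to the same prior.

Table 1. *Thresholds from Theorems* 1, 2 *and* 4*. The exponent $\gamma=4$ is shown to be sufficient only for $M<\infty$.*

| $\beta$ | $3/4$ | $1$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|---|---|
| Least order of $P_n$ when $\gamma=0$ | $n^{2/5}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ | $n^{1/7}$ |
| Least $\gamma$ when $P_n=1$ | $4$ | $2$ | $1$ | $2/3$ | $2/5$ |
| Order below which jumps are missed | $n^{-1/10}$ | $n^{-1/6}$ | $n^{-1/4}$ | $n^{-3/10}$ | $n^{-5/14}$ |
| Size detected by the test, up to $\log n$ | $n^{-1/6}$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-3/8}$ | $n^{-5/12}$ |

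Take this mixture and $h_n=1/\log n$. Xia & Qiu (2015) recommend $\gamma=1$ and $P_n$ of order $n^{2/5}(\log n)^{1/2}$. Used in (4), that penalty is consistent on $H^\beta$ exactly when $\beta\ge11/18$. The choice $P_n=n^{1/2}/\log n$, with $\gamma\le2$, is consistent for all $\beta>1/2$ at once. Under Assumptions 4 and 5, the size density proportional to $\exp(-e^{1/|d|}-d^2)$ gives a consistent posterior for all $\beta\ge1$, and for all $\beta>1/2$ if $M<\infty$.

Consider next the squared exponential process with a gamma prior on the inverse length scale. Theorem 3.1 of van der Vaart & van Zanten (2009) bounds $R_n(f_0)$ by $n^{1/(2\alpha+1)}$ times a power of $\log n$, for every $\alpha$-Hölder curve $f_0$ and every $\alpha>0$. Theorem 3(b) therefore applies to this prior.

Hyperparameters are often chosen by maximizing the marginal likelihood. On a grid of polynomial size, the logarithms of the maximum and of the uniform average differ by $O(\log n)$. Such a term does not affect the proofs of Theorems 1, 3 and 4. Their conclusions for $\widehat m$ thus hold for this version whenever the uniform mixture satisfies the assumptions.

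We do not know whether sufficiency persists without the separation of positions, or with $M=\infty$ in the cases excluded in Theorems 1 and 2. The necessity results need neither restriction.

## SUPPLEMENTARY MATERIAL

### S1. *Preliminary lemmas*

Assumption 1 remains true when $q$ is increased, so we take $q>\beta$. Constants $c$ and $C$ do not depend on $n$ and may change between occurrences. Let $\phi_f$ be the true density of $Y$, and put

$$L(u)=p_n(Y-u)/\phi_f(Y).$$

Since $E\{L(u)\}=1$, any finite measure $\nu$ and any set $S$ satisfy

$$\mathrm{pr}\Big\{\int_SL\,d\nu>n\,\nu(S)\Big\}\le1/n.\tag{S1}$$

Following the scheme of Schwartz (1965) and Ghosal et al. (2000), we treat separately the candidates that can be tested and those with small weight. The tests come from the next lemma, and need no entropy condition on $\Pi$.

LEMMA 1. *For every centred stationary Gaussian sequence $Z_1,\ldots,Z_{\ell+1}$ and every $\rho>0$,*

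$$\mathrm{pr}\Big(\sum_{j=1}^{\ell}Z_j^2\le\rho^2,\ |Z_{\ell+1}|\ge11\rho\Big)\le e^{-\ell}.$$

*Proof.* Rescale so that $\rho^2=\ell$. Add independent standard normal variables to the $Z_j$ to obtain $X_j$. Let $V_i$ be the error variance of the best linear predictor of $X_{i+1}$ from $X_1,\ldots,X_i$. Stationarity gives $V_0\ge\cdots\ge V_\ell$. If $\Gamma$ is the covariance matrix of $Z_1,\ldots,Z_\ell$, then

$$\det(I+\Gamma)=V_0\cdots V_{\ell-1}\ge V_\ell^{\ell},\qquad V_\ell=\min_{v\in\mathbb R^\ell}\Big\{1+|v|^2+\mathrm{var}\Big(Z_{\ell+1}-\sum_{j\le\ell}v_jZ_j\Big)\Big\}.$$

If $V_\ell\ge e^3$, Markov's inequality gives

$$\mathrm{pr}\Big(\sum_{j\le\ell}Z_j^2\le\ell\Big)\le e^{\ell/2}E\exp\Big(-\frac12\sum_{j\le\ell}Z_j^2\Big)=e^{\ell/2}\det(I+\Gamma)^{-1/2}\le e^{-\ell}.$$

Otherwise the minimizing $v$ has $|v|^2<20$, and $G=Z_{\ell+1}-\sum_{j\le\ell}v_jZ_j$ has variance below 20. On the event in the lemma,

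$$|G|\ge(11-20^{1/2})\ell^{1/2}>(40\ell)^{1/2}.$$

This has probability at most $e^{-\ell}$. □

A *window of order* $\ell\ge q+1$ is a string of $(\ell+q+1)b$ consecutive design points, read in either direction and divided into blocks of $b$ points. There are at most $2n^2$ windows of a given order. For a window, let $Ty\in\mathbb R^{\ell+1}$ be the vector of $q$th differences of the block means of $y$, and put

$$e_b=2^{q+2}\sigma(\ell/b)^{1/2}.$$

Fix a non-decreasing $C^\infty$ function $\psi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$.

LEMMA 2. *For $1/2<\alpha\le q$, $f\in H^\alpha$ and every window,*

$$|Tf|\le C(b/n)^{\alpha-1/2}\|f\|_\alpha.\tag{S2}$$

*The same bound holds for a single $q$th difference of block means. For $\alpha>1/2$, $s\in[0,1]$ and $0<w\le1$,*

$$\|\psi\{(\cdot-s)/w\}\|_\alpha\le Cw^{1/2-\alpha}.\tag{S3}$$

*Proof.* The values of a function $F$ at the integers are the Fourier coefficients of the periodization of $\widehat F$. Since $\alpha>1/2$, Parseval's identity and the Cauchy–Schwarz inequality give

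$$\sum_{j\in\mathbb Z}|F(j)|^2\le C\int(1+|\xi|^{2\alpha})|\widehat F(\xi)|^2d\xi.\tag{S4}$$

Extend $f$ to the line, and apply (S4) to the $q$th unit-lag difference of $t\mapsto f(x+tb/n)$. Because $(1+|\xi|^{2\alpha})|e^{i\xi}-1|^{2q}\le C|\xi|^{2\alpha}$, the result is at most $C(b/n)^{2\alpha-1}\|f\|_\alpha^2$. Averaging over the $b$ offsets $x$ within a block proves (S2).

For (S3), use the extension $\psi\{(x-s)/w\}-\psi\{(x-2)/w\}$. Its Fourier transform is bounded in modulus by $\min\{2,\,2|\widehat{\psi'}(w\xi)|/|\xi|\}$. Its squared norm is therefore at most

$$C+C\int|\xi|^{2\alpha-2}|\widehat{\psi'}(w\xi)|^2d\xi\le Cw^{1-2\alpha}.\qquad□$$

Call $u$ *exposed at order* $\ell$ if, for some window of that order, $z=T(f-u)$ satisfies

$$|z_{\ell+1}|\ge11\Big(\sum_{j\le\ell}z_j^2\Big)^{1/2}+12e_b.$$

We shall use the following sufficient condition. Suppose that $f-u=F+v$, where the first $\ell+q$ block means of $v$ are equal and the last differs from them by $d$. Then $Tv=(0,\ldots,0,\pm d)$, so $u$ is exposed if

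$$|d|\ge12(|TF|+e_b).\tag{S5}$$

In Lemmas 3 and 4, the curves, sets and measures may depend on $n$.

LEMMA 3. *Let Assumption* 1 *hold and $\ell/\log n\to\infty$. If every member of $S$ is exposed at order $\ell$ and $\nu$ is a finite measure, then $\int_SL\,d\nu\le\nu(S)e^{-\ell/2}$ with probability tending to one.*

*Proof.* Let $A$ be the set of $y$ such that $|T(y-f)|\le e_b$ for all windows of order $\ell$. Taking $q$th differences has operator norm at most $2^q$, and a window has at most $2\ell$ blocks. Hence

$$\mathrm{pr}(Y\notin A)\le2n^2\,\mathrm{pr}(\chi^2_{2\ell}>16\ell)\le2n^2e^{-3\ell}\to0.$$

For $u\in S$, take a window that exposes it, and put $\rho=(\sum_{j\le\ell}z_j^2)^{1/2}+e_b$. If $y\in A$, then $Z=T(y-u)$ belongs to the event in Lemma 1. Under the density $p_n(y-u)$, the vector $Z$ is a mixture of centred stationary Gaussian sequences. Indeed, its entries are equally spaced translates of one linear combination of the $q$th differences of $g+\varsigma N$. Thus $\int_Ap_n(y-u)\,dy\le e^{-\ell}$, and

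$$E\Big\{I(Y\in A)\int_SL\,d\nu\Big\}\le\nu(S)e^{-\ell}.$$

Markov's inequality completes the proof. □

The next lemma is the standard lower bound on a marginal likelihood (Ghosal et al., 2000), in the form needed here.

LEMMA 4. *Let Assumption* 1 *hold. Let $F$ be a curve, and let $\nu$ be a probability measure carried by $\{u:|f-F-u|^2\le D\}$. With probability tending to one,*

$$\int L\,d\nu\ge\exp[-C_0\{R_n(F)+D\}],$$

*where $C_0$ depends only on $\sigma$ and the prior for $\varsigma$.*

*Proof.* Restrict the prior to $|g-F|^2\le R_n(F)$ and $\sigma\le\varsigma\le\sigma(1+1/n)$. This set has mass at least $n^{-C}\exp\{-R_n(F)\}$. On it, $v=g+u-f$ has $|v|^2\le D'=2R_n(F)+2D$. The log likelihood ratio against the truth is

$$-n\log(\varsigma/\sigma)+\frac{|\varepsilon|^2}2(\sigma^{-2}-\varsigma^{-2})+\frac{\varepsilon^Tv}{\varsigma^2}-\frac{|v|^2}{2\varsigma^2}\ \ge\ -1+\frac{\varepsilon^Tv}{\varsigma^2}-\frac{D'}{2\sigma^2}.$$

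Average over $\nu$ and the normalized restricted prior. The average of $\varepsilon^Tv/\varsigma^2$ is centred normal with variance at most $D'/\sigma^2$. Since $D'\ge2\log n$, it exceeds $-D'/(2\sigma^2)$ with probability tending to one. The result follows from Jensen's inequality. □

LEMMA 5. *Let $f=f_C+f_J$, where $f_J$ is fixed and $f_C$ is any function, possibly depending on $n$. Let $\ell\to\infty$ with $\ell=o(n^{1/2})$. Suppose that*

$$|Tf_C|\le C\ell n^{-1/2}\quad\text{for every window of order }\ell.\tag{S6}$$

*Then there is a $c_0>0$ such that, for large $n$, $u$ is exposed at order $\ell$ in each of the following cases:*

(i) $m(u)<m_0$;

(ii) $m(u)>m_0$, $\Delta(u)\ge1/\ell$ *and* $\sum_jd_j^{-2}\le c_0n/\ell^2$.

*Condition* (S6) *holds for a fixed $f_C\in H^\beta$ whenever $\ell\ge K_n$.*

*Proof.* The last assertion follows from (S2), since $b/n\le1/\ell$ and $\ell^{1/2-\beta}\le\ell n^{-1/2}$ for $\ell\ge K_n$.

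Write $\Delta_0=\Delta(f_J)$. In case (i), some true jump has no jump of $u$ at distance less than $\Delta_0/2$. Take $b=\lfloor n\Delta_0/(8\ell)\rfloor$ and a window whose last block starts immediately after that jump. Then (S5) holds with $F=f_C$ and $v=f_J-u$, because its right side tends to zero.

In case (ii), pair a jump of $u$ with a true jump when their distance is at most $1/(3\ell)$. For large $n$, each jump has at most one partner. An unpaired jump of either function is farther than $1/(3\ell)$ from all other jumps and from 0 and 1. The jumps of the two functions cut $[0,1]$ into intervals. Call such an interval *free* if one of its endpoints is an unpaired jump.

We claim that the free intervals have total length at least $\Delta_0/2$. Call 0, 1 and the paired jumps *anchors*. Since $m(u)>m_0$, there is an unpaired jump. Let $x_-$ and $x_+$ be the nearest anchors on its two sides. Every interval between them is free, and $x_+-x_->2/(3\ell)$. Each anchor is within $1/(3\ell)$ of a point of $\{0,s_1^0,\ldots,s_{m_0}^0,1\}$, and the points belonging to $x_-$ and $x_+$ must differ. Hence $x_+-x_-\ge\Delta_0-2/(3\ell)\ge\Delta_0/2$, as claimed.

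Now consider a free interval of length $\lambda$, with an unpaired endpoint at which the jump has size $d$. Put $b=\lfloor n\lambda/(8\ell)\rfloor$. Since $n\lambda/(8\ell)\ge n/(24\ell^2)\to\infty$, we have $e_b\le C\ell(n\lambda)^{-1/2}$. Place $\ell+q$ blocks inside the interval, adjacent to that endpoint, and the last block immediately beyond it. The window crosses no other jump, because $(\ell+q)b\le n\lambda/4$ and $b\le n/(8\ell)$.

If $u$ is not exposed, then (S5) fails, and (S6) gives $\lambda\le C\ell^2/(nd^2)$. Each jump is an endpoint of two intervals, so summing over the free intervals yields

$$\frac{\Delta_0}2\le\frac{2C\ell^2}n\Big\{\sum_{j\le m(u)}d_j^{-2}+\sum_{j\le m_0}(d_j^0)^{-2}\Big\}.$$

The contribution of the second sum tends to zero. This contradicts (ii) when $c_0$ is small. □

### S2. *Proof of Proposition* 1

The Matérn process is stationary, and the spline process has stationary $r$th differences. We use two known facts (van der Vaart & van Zanten, 2008, 2011). For both processes the reproducing kernel Hilbert space is $H^r$, with an equivalent norm. Also,

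$$-\log\mathrm{pr}(\|W\|_\infty\le\eta)\le C\eta^{-1/(r-1/2)}\quad(0<\eta\le1).$$

Given $\tau$ and $F\in H^r$, the Cameron–Martin formula and symmetry give

$$\mathrm{pr}(\|\tau W-F\|_\infty\le\eta\mid\tau)\ge\exp(-C\|F\|_r^2/\tau^2)\,\mathrm{pr}(\|W\|_\infty\le\eta/\tau\mid\tau).$$

For $1\le J\le n$, take $\eta=(J/n)^{1/2}$ and $J^rn^{-1/2}\le\tau\le2J^rn^{-1/2}$. It follows that

$$R_n(f)\le C\left(J+\log n+|f-F|^2+nJ^{-2r}\|F\|_r^2\right).\tag{S7}$$

Let $f\in H^\beta$ with $\beta<r$. Obtain $F$ by deleting the frequencies above $J$ from an extension of $f$. As $J\to\infty$, dominated convergence gives $\|F\|_r^2=o(J^{2r-2\beta})$. By (S4),

$$|f-F|^2\le Cn\int_{|\xi|>J}(1+|\xi/n|^{2\beta})|\widehat f(\xi)|^2d\xi=o(nJ^{-2\beta}).$$

With $J=\kappa K_n$ we obtain $R_n(f)\le C\kappa K_n+o(K_n)$ for every $\kappa>0$. This is Assumption 2.

For $f=dI(x>1/2)$, take $J=|d|n^{1/2}+\log n$ and $F(x)=d\psi\{J(x-1/2)\}$. By (S3), the last two terms of (S7) are at most $Cnd^2/J\le CJ$. This proves (3).

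Finally, passing from one component to a fixed mixture containing it increases $R_n$ by at most a constant. □

### S3. *Proofs of Theorems* 1 *and* 2

Necessity in both theorems follows from Theorem 3(a), which is proved in §S4. We prove sufficiency here. From now on, inequalities between random quantities are asserted with probability tending to one.

*Proof of Theorem* 1. Write

$$J^*(u)=\mathrm{JIC}(u)+\log\phi_f(Y)=-\log L(u)+P_n\sum_j|d_j|^{-\gamma}.$$

There are at most $(2n^3)^m$ candidates with $m$ jumps, and $m\le1/h_n$. Hence $\log\#U_n=o(K_n)$ by Assumption 3. Applying (S1) to counting measure gives

$$\min_{u\in U_n}\{-\log L(u)\}\ge-o(K_n).\tag{S8}$$

Round the true positions down to design points and the true sizes to multiples of $1/n$. For large $n$, the resulting $u^0$ belongs to $U_n$, and $|u^0-f_J|^2\le m_0^2/n$. Lemma 4 and Assumption 2 give $-\log L(u^0)\le o(K_n)$. With $B=1+\sum_j|d_j^0|^{-\gamma}$, we therefore have

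$$J^*(u^0)\le o(K_n)+BP_n.\tag{S9}$$

Put $\ell=\lceil K_n+4BP_n\rceil$, which is $o(n^{1/2})$. By Lemma 3, all candidates exposed at this order have $J^*(u)\ge\ell/2-o(K_n)$. This exceeds (S9). By Lemma 5(i), all candidates with fewer than $m_0$ jumps are thereby excluded.

If $\gamma=0$, then (6) says that $P_n\ge cK_n$. A candidate with more than $m_0$ jumps pays at least $P_n$ more in penalty than $u^0$. It is excluded by (S8) and the bound on $L(u^0)$.

Let $\gamma>0$, and let $u$ be unexposed with $m(u)>m_0$. Since $h_n\ge1/\ell$ for large $n$, Lemma 5(ii) gives $\sum_jd_j^{-2}>c_0n/\ell^2$. We have

$$\sum_j|d_j|^{-\gamma}\ge c\Big(\sum_jd_j^{-2}\Big)^{\gamma/2},\tag{S10}$$

with $c=1$ if $\gamma\le2$, and with $c$ depending on $M$ and $\gamma$ otherwise. By (S8),

$$J^*(u)\ge cG_n-o(K_n),\qquad G_n=P_n(n^{1/2}/\ell)^\gamma.$$

Clearly $G_n/P_n\to\infty$. We also have $G_n\ge cK_n$. Indeed, if $4BP_n\le K_n$, then $G_n\ge3^{-\gamma}P_n\delta_n^{-\gamma}$, and $P_n\delta_n^{-\gamma}/K_n=P_nn^{-a}$ is bounded away from zero by (6). Otherwise $G_n\ge P_n\ge K_n/(4B)$. Thus $J^*(u)$ exceeds (S9), uniformly over these candidates. □

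*Proof of Theorem* 2. Restrict $\mu$ to candidates with $m_0$ jumps, positions in the same design cells as the true ones, and sizes within $1/n$ of the true ones. By Assumption 4 this set has mass at least $n^{-C}$. Lemma 4 gives

$$\int L\,d\mu\ge\exp\{-o(K_n)\}.\tag{S11}$$

Take $\ell=\lceil K_n\rceil$. By Lemma 5, a candidate with $m(u)\ne m_0$ is exposed or belongs to one of

$$S_1=\{\Delta(u)<1/\ell\},\qquad S_2=\Big\{\sum_jd_j^{-2}>c_0n/\ell^2\Big\}.$$

By Lemma 3, the exposed candidates contribute at most $e^{-\ell/2}$ to $\int L\,d\mu$. By Assumption 5, $\mu(S_1)\le Ce^{-c\ell}$.

Since $\gamma_\beta\le2$ or $M<\infty$, (S10) shows that on $S_2$

$$\sum_j|d_j|^{-\gamma_\beta}\ge c\delta_n^{-\gamma_\beta}=cK_n.$$

Condition (7) says that $|d|^{-\gamma_\beta}$ has an exponential tail under $\pi$. Hence $\Lambda(t)=\int\exp(t|x|^{-\gamma_\beta})\pi(dx)$ is finite for small $t>0$, and tends to 1 as $t\downarrow0$. Assumption 5 also gives $\mu(m\ge k)\le\mu\{\Delta(u)\le1/k\}\le Ce^{-ck}$. Consequently, for some $t>0$,

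$$\int\exp\Big(t\sum_j|d_j|^{-\gamma_\beta}\Big)d\mu=\sum_k\mu(m=k)\Lambda(t)^k<\infty.$$

It follows that $\mu(S_2)\le Ce^{-cK_n}$.

By (S1), $\int_{m(u)\ne m_0}L\,d\mu\le\exp(-cK_n)$. Dividing by (S11) completes the proof. □

### S4. *Proof of Theorem* 3

Fix an integer $1\le k\le M$, a polynomial $f_0$ and $t\in(0,1)$. Along a subsequence, we construct curves $f_n\in C^\infty[0,1]$ with

$$\|f_n-f_0\|_\beta\le Ct^{\beta+1/2},\tag{S12}$$

where $C$ does not depend on $t$. At these curves, $\mathrm{pr}(\widehat m\ge k)$ or its posterior analogue will tend to one.

*Step* 1*: a cheap jump size.* Suppose that (6) fails. Then $P_n\delta_n^{-\gamma}=o(K_n)$ along a subsequence. Let $d$ be a multiple of $1/n$ nearest to $t\delta_n$. The penalty for $k$ jumps of size $d$ is $o(K_n)$.

Suppose instead that (7) fails. Then there are $t_i\downarrow0$ with $-\log\pi([-t_i,t_i])=o(t_i^{-\gamma_\beta})$. For some $j=j(i)\ge0$, the set $\{\rho_i/2<|x|\le\rho_i\}$, where $\rho_i=2^{-j}t_i$, has mass at least $2^{-j-1}\pi([-t_i,t_i])$. Since $(j+1)2^{-j\gamma_\beta}$ is bounded, this mass is $\exp\{-o(\rho_i^{-\gamma_\beta})\}$.

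Choose $n=n_i$ so that $t\delta_n/\rho_i\to1$. The mass is then $\exp\{-o(K_n)\}$. Divide the set into at most $n$ intervals of length at most $1/n$. One of them, $I_n$, has mass $\exp\{-o(K_n)\}$. Choose $d\in I_n$.

In both cases, $t\delta_n/3\le|d|\le2t\delta_n$ for large $n$ in the subsequence.

*Step* 2*: the curve.* Let $c_1$ and $c_2$ be small positive constants, to be chosen in that order and independently of $t$. Put

$$\ell=\lfloor c_1|d|n^{1/2}\rfloor,\qquad w=\frac{c_2}{|d|n^{1/2}},\qquad s_j=\frac1n\Big\lfloor\frac{nj}{k+1}\Big\rfloor,$$

and define

$$f_n(x)=f_0(x)+d\sum_{j=1}^k\psi\{(x-s_j)/w\}.$$

For fixed $t$, both $\ell$ and $1/w$ are of order $K_n$. By (S3),

$$\|f_n-f_0\|_\beta\le C|d|(|d|n^{1/2})^{\beta-1/2}\le Ct^{\beta+1/2}\delta_nK_n^{\beta-1/2}=Ct^{\beta+1/2},$$

which is (S12). Let the data be generated by $f_n$.

*Step* 3*: every candidate with fewer than $k$ jumps is exposed.* Such a candidate has no jump within $1/\{3(k+1)\}$ of some $s_j$. Take $b=\lfloor n/\{8(k+1)\ell\}\rfloor$ and the window whose last block starts immediately after $s_j$. On this window, the candidate and the other $k-1$ terms of the sum defining $f_n$ are constant.

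We have $e_b\le2^{q+4}\sigma(k+1)^{1/2}c_1|d|$. Choose $c_1$ so that $e_b\le|d|/48$. Next, $nw/b\le16(k+1)c_1c_2$, which is at most $1/2$ for small $c_2$. The $j$th term of the sum, multiplied by $d$, then vanishes on the first $\ell+q$ blocks and has mean at least $|d|/2$ in absolute value on the last. Finally, (S2) with $\alpha=q>\beta$ gives

$$|Tf_0|=O(\ell^{1/2-q})=o(\delta_n).$$

Thus (S5) holds with $F=f_0$ and $v=f_n-f_0-u$. By Lemma 3,

$$\int_{m(u)<k}L\,d\mu\le e^{-\ell/2},\qquad\sum_{u\in U_n:\,m(u)<k}L(u)\le n^Ce^{-\ell/2}.\tag{S13}$$

*Step* 4*: $k$ jumps fit better.* Suppose that $u$ has one jump in each cell $[s_j,s_j+1/n)$ and no others, with sizes within $1/n$ of $d$. Then

$$|f_n-f_0-u|^2\le2kd^2nw+2k^2/n=2kc_2|d|n^{1/2}+o(1).$$

Choose $c_2$ small enough that also $2C_0kc_2\le c_1/8$. Recall that $R_n(f_0)=o(K_n)$.

For the criterion, apply Lemma 4 to the single candidate $u^*=d\sum_jI(x>s_j)$, which belongs to $U_n$ for large $n$. By Step 1, $J^*(u^*)\le\ell/4$. By (S13), every candidate with fewer than $k$ jumps has $J^*(u)\ge\ell/2-C\log n$. Hence $\mathrm{pr}(\widehat m\ge k)\to1$.

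For the posterior, restrict $\mu$ to these $k$ cells and to sizes in $I_n$. The restriction has mass $\exp\{-o(K_n)\}$. Lemma 4 gives $\int L\,d\mu\ge e^{-\ell/4}$. By (S13), $\mathrm{pr}(m<k\mid Y)\le e^{-\ell/4}$.

*Step* 5*: genericity.* We use a category argument in the manner of Freedman (1965). For integers $k\le M$ and $N\ge1$, let

$$O_{k,N}=\Big\{f\in H^\beta:\ \sup_{n\ge N}\mathrm{pr}_f(\widehat m\ge k)>1-1/N\Big\}.$$

For fixed $n$, the law of $Y$ is continuous in $f$ in total variation, so $O_{k,N}$ is open. Polynomials are dense in $H^\beta$ and $t$ is arbitrary, so Steps 1–4 show that $O_{k,N}$ is dense. By Baire's theorem, the intersection of these sets is a dense $G_\delta$ set, and (8) holds on it. The same argument applies to $E_f\{\mathrm{pr}(m\ge k\mid Y)\}$. This proves (a).

Under the hypotheses of (b), those of (a) hold for every $\beta>1/2$. The space $C^\infty[0,1]$ is completely metrizable, its topology is generated by the norms $\|\cdot\|_\beta$, and polynomials are dense in it. Since the curves $f_n$ are smooth, the corresponding sets $O_{k,N}$ are open and dense in $C^\infty[0,1]$. This proves (b). □

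### S5. *Proof of Theorem* 4

For $f=dI(x>1/2)$ and any window, at most $q+1$ entries of $Tf$ are non-zero. Each is at most $2^q|d|$ in absolute value. Thus

$$|Tf|\le C|d|.\tag{S14}$$

(a) Work along a subsequence on which $P_n\ge cn^{1/2}$, and let $d\ne0$ be fixed and small. Lemma 4 and (3) give $J^*(0)\le C(|d|n^{1/2}+\log n)$, with $C$ independent of $d$.

Consider a candidate with one jump, of size $d'$. If $|d'|\le1$, then (S1) gives $J^*(u)\ge cn^{1/2}-C\log n$.

If $|d'|>1$, take $\ell=\lfloor c_1n^{1/2}\rfloor$ and $b=\lfloor n/(8\ell)\rfloor$. Place $\ell+q$ blocks on the longer side of the candidate jump, and one block on the other side. There is room for them, because Assumption 3 implies $b=o(nh_n)$. Since $e_b\le Cc_1$, (S14) shows that (S5) holds with $F=f$ when $c_1$ and $|d|$ are small. By Lemma 3, $J^*(u)\ge\ell/2-C\log n$.

For small enough $|d|$, both lower bounds exceed $J^*(0)$. Hence $\mathrm{pr}(\widehat m=1)\to0$ along the subsequence.

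(b) Regard $d_nI(x>1/2)$ as $f_C$, with $f_J=0$ and $m_0=0$. The proofs in §S3 use only two properties of $f_C$, namely $R_n(f_C)=o(K_n)$ and (S6) for $\ell\ge K_n$. They follow from (3) and (S14), because $d_n=o(\delta_n)$.

(c) Put $b=\lfloor n^{1-1/(2\beta)}\rfloor$ and $\eta_n=n^{-(2\beta-1)/(4\beta)}$. Reject when the $q$th difference of the means of some $q+1$ adjacent blocks of length $b$ exceeds $\eta_n\log n$ in absolute value. Uniformly over positions, the errors contribute $O_p\{\eta_n(\log n)^{1/2}\}$. By Lemma 2, a fixed curve in $H^\beta$ contributes $O(\eta_n)$. The step contributes exactly $\pm d_n$ at one position. Both assertions follow. □

### S6. *Proof of Proposition* 2

Here $p_n$ is the $N(0,\Sigma)$ density, where $\Sigma=\mathrm{cov}(W)+\sigma^2I$. Write $\langle x,y\rangle=x^T\Sigma^{-1}y$, with norm $\|\cdot\|_*$, and put $v=f_J-u$.

Since $f_C$ lies in the reproducing kernel Hilbert space of $W$, we have $\|f_C\|_*\le C$. Also, $\langle\varepsilon,v\rangle$ is centred normal with variance at most $\|v\|_*^2$. A union bound over the at most $(2n^3)^m$ candidates with $m$ jumps gives, simultaneously for all $u\in U_n$,

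$$|\langle f_C+\varepsilon,v\rangle|\le C[\{m(u)+1\}\log n]^{1/2}\|v\|_*.$$

Therefore

$$\log\frac{p_n(Y-f_J)}{p_n(Y-u)}=\frac{\|v\|_*^2}2+\langle f_C+\varepsilon,v\rangle\ge\frac{\|v\|_*^2}4-C\{m(u)+1\}\log n.$$

At the rounded truth $u^0$, the left side is $o(1)$. As $P_n/\log n\to\infty$, all candidates with more than $m_0$ jumps are excluded.

If $m(u)<m_0$, some true jump has no jump of $u$ at distance less than $\Delta(f_J)/2$. Let $z^Ty$ be the $r$th difference of the means of $r+1$ adjacent blocks of length $b=\lfloor n^{1/2}\rfloor$, the last of which starts immediately after that jump. Then $|z^Tv|\ge\min_j|d_j^0|$.

The variance of $z^TW$ is the supremum of $(z^TF)^2$ over the unit ball of the reproducing kernel Hilbert space. Lemma 2 with $q=\alpha=r$ thus gives

$$z^T\Sigma z\le C(b/n)^{2r-1}+C/b\le Cn^{-1/2}.$$

Hence $\|v\|_*^2\ge(z^Tv)^2/(z^T\Sigma z)\ge cn^{1/2}$. This outweighs the saving of at most $m_0P_n=o(n^{1/2})$ in penalty. □
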